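# How Much Do Fine-grained Labels Save in Pretraining?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretraining on fine-grained labels often improves accuracy on a coarser task. Hong et al. (2024) explained this for one data model and one training rule, using test samples of a kind that never occurs in training. We determine how the worst-case cost of learning depends on granularity over all hierarchies with convex leaf classes, with Gaussian inputs in $\mathbb R^d$ and no distribution shift. If each label merges at most $m$ leaves, then: 1) gradient-based pretraining learns every coarser task from $d^{\tilde O(m)}$ samples, with an exponent independent of the number of leaves, their shapes and the target accuracy, and 2) on one fixed hierarchy, every statistical query learner has cost $d^{\Omega(m)}$ at every level. The main ingredient is a dimension-free geometric theorem: a union of $m$ disjoint convex sets with Gaussian measure in $(0,1/2]$ can match only $O(m\log^3(em))$ moments of the Gaussian.

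## 1 Introduction

A taxonomy lets us label the same data at several levels. The finest level names the leaf class of each sample, and coarser levels merge leaves. Hong et al. (2024) found that ImageNet1k accuracy rises steadily as the pretraining labels move from 38 classes to 21,843.

A small example shows how large the effect of the level can be. Divide a hidden plane in $\mathbb R^d$ into 32 equal sectors, and let the task be to predict the parity of the sector. Label the training data with the sector number modulo $g$. The sample size at which the plane can be found efficiently, by the standard low-degree criterion, is then as follows (Appendix C).

| Number of labels $g$ | 2 | 4 | 8 | 16 | 32 |
|---|---|---|---|---|---|
| Leaves per label $m$ | 16 | 8 | 4 | 2 | 1 |
| Samples | $d^8$ | $d^4$ | $d^2$ | $d$ | $d$ |

### 1.1 Goal of this paper

One example does not tell us what governs the exponent. It might be the number of leaves, the number of relevant features, or the complexity of the class boundaries. It is not even clear that merging a few classes out of thousands has a bounded cost.

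> **Theoretical Question.** Over all hierarchies, how does the cost of learning a good representation depend on the granularity of the labels?

We answer this under three assumptions:

- Inputs are standard Gaussian, in training and in testing.
- Leaf classes are convex and depend on a hidden low-dimensional subspace. This covers all multiclass linear classifiers, nearest-prototype rules and decision trees with linear splits.
- Labels are noiseless, and the target is a function of the pretraining label.

### 1.2 Main results and theoretical contributions

> **Theoretical results.** Let $m$ be the largest number of leaves under one label.
>
> 1. For *every* hierarchy, pretraining and finetuning reach any fixed test error with $d^{O(m\log^3(em))}$ samples and time. For bounded hidden dimension the bound is $d^{O(m)}$.
> 2. For *one* hierarchy, at each of its levels, statistical query learners need the equivalent of nearly $d^{m/2}$ samples to beat random guessing.

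A balanced level with $g$ labels over $k$ leaves therefore has worst-case exponent $\tilde\Theta(k/g)$. With unlimited computation, $O(d)$ samples suffice at every level. In this setting, the saving in the exponent is entirely computational.

Two ideas drive the proof.

1. *Bounded cancellation.* Merged leaves can cancel each other's low-degree signal. We prove that $m$ convex leaves can do so only up to degree $\tilde O(m)$, in any dimension and with any number of facets. This is our main contribution.
2. *Probing.* A class without low-degree signal has nearly the same probability under every moderately shifted or narrowed Gaussian. We use such Gaussians to move into one leaf, which produces a contradiction.

## 2 Related Work

### 2.1 Our setting compared to the literature

Hong et al. (2024) compare two label levels in a hierarchical multi-view model. They train on easy samples only and show that a particular network fails on hard samples after coarse training. Daniely (2026) learns hierarchies in which labels are simple functions of other observed labels. Xu et al. (2026) study the annotation cost of fine and coarse supervision.

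Our model is a Gaussian multi-index model. Damian et al. (2025) show that the sample complexity of efficiently finding the hidden subspace is $d^{\max(1,k^\star/2)}$, with a low-degree lower bound. Here the *generative leap exponent* $k^\star$ is defined by the first non-Gaussian conditional moments. Diakonikolas et al. (2025) give a closely related characterization. These works reduce the problem to bounding an exponent.

For classification by convex cells, the exponent was known to be at most 2 when a class is a single convex set (Vempala, 2010; Diakonikolas et al., 2025). Surface-area methods cover unions, but their exponent grows with the accuracy (Klivans et al., 2008). Diakonikolas et al. (2026) obtain an accuracy-independent exponent for intersections of quadratic threshold functions, linear in the number of bounding surfaces. Our leaves may have arbitrarily many facets.

De et al. (2023) detect truncation of a Gaussian by one convex set, or by a mixture of symmetric ones. They observe that no sample bound is possible for unions of unboundedly many convex sets. We know of no earlier near-linear, dimension-free moment bound for unions of $m$ sets.

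### 2.2 Our analytic tools compared to the literature

Several ingredients have precedents.

- Avoiding thin convex sets is a plank problem (Bang, 1951; Kadets, 2005), and Ortega-Moreno (2021) used products of linear forms for it.
- Yudin (1995) used polynomials of controlled sign to locate the support of a moment-matching measure.
- Our first probe is shaped like a Dikin ellipsoid (Dikin, 1967).
- We use sandwiching polynomials, and multiply them as in Gopalan et al. (2010).
- Lemma A.1 is essentially due to Vempala (2010).
- The quantity $\operatorname{tr}(I-\Gamma)$ in Lemma A.7 is a normalized total convex influence. De et al. (2022) also relate it to dilation and isoperimetry.

Our learner adapts the iterative subspace approach of Diakonikolas et al. (2025) and the large gradient steps of Damian et al. (2022). Our lower bound uses the planar symmetry of Diakonikolas et al. (2020) and the correlation argument of Feldman et al. (2017). Diakonikolas et al. (2025) prove related $d^{\Omega(k)}$ bounds for noisy and partial labels. We claim no new technique for the lower bound.

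### 2.3 Relation to existing empirical results

Our upper bound improves as labels are refined, which agrees with the ImageNet experiments of Hong et al. (2024). Pirovano et al. (2025) report the largest gains when a coarse class groups dissimilar subclasses. Our hard hierarchy is an extreme case of such a grouping.

## 3 Notations and Intuitions

### 3.1 Notations and training schemes

We write $\gamma$ for the standard Gaussian measure in any dimension, $\varphi$ for its density, and $\Phi$ for the normal distribution function. The norm $|\cdot|$ is Euclidean, and $\|\cdot\|$ is that of $L^2(\gamma)$. The unit ball is $\mathbb B$, and $P_S$ is the orthogonal projection onto $S$. Expectations in $x$ are under $\gamma$ unless stated otherwise.

In *fine-to-coarse* training, we learn a backbone from one level of the hierarchy and then fit a head to a binary target. The *baseline* is the special case in which that level is the target itself.

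### 3.2 Intuition: why merging labels hides features

A random neuron has overlap about $d^{-1/2}$ with the hidden subspace. A moment of degree $j$ therefore contributes about $d^{-(j-1)/2}$ to the useful part of its gradient. A single convex class always shows in the first two moments. Merging two opposite sectors cancels their means, and merging $m$ evenly spaced sectors cancels every degree below $m$.

On the line, cancellation must stop by degree $2m$, because a polynomial of that degree is positive exactly on a union of $m$ intervals. In higher dimensions no such polynomial is available, even for one polytope. The leaves can also be arbitrarily thin or rare, so approximating their indicators does not help.

## 4 Problem Formulation

### 4.1 Data model: convex hierarchies

**Definition 4.1 (Leaves).** Let $U\in\mathbb R^{d\times r}$ have orthonormal columns. Let $C_1,\dots,C_k$ be convex sets that partition $\mathbb R^r$ up to null sets. An input $x\sim\gamma$ belongs to leaf $c$ if $U^\top x\in C_c$. Both $U$ and the sets are unknown.

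**Definition 4.2 (Levels).** A *level* is a map $\lambda:[k]\to[g]$, and an input in leaf $c$ has label $Y=\lambda(c)$. The *merge size* is $m=\max_y|\lambda^{-1}(y)|$. A *target* is any $\pm1$-valued function of $Y$.

We hold $k$ and $r$ fixed and let $d$ grow.

**Definition 4.3 (Cyclic hierarchy).** Let $r=2$ and let $k\ge4$ be a power of two. The leaf of $x$ is
$$\arg\max_{c\in\mathbb Z_k}\big\langle(\cos\tfrac{2\pi c}{k},\sin\tfrac{2\pi c}{k}),U^\top x\big\rangle .$$
For $g=2,4,\dots,k$, level $g$ has label $c\bmod g$ and merge size $k/g$. The target is $(-1)^c$.

**Definition 4.4 (Moment matching).** A set $A$ with $\gamma(A)>0$ *matches $D$ moments* if $\mathbb E[P(x)\mid x\in A]=\mathbb E P(x)$ for all polynomials $P$ of degree at most $D$.

For a sufficiently large absolute constant $C_0$, put
$$D(m,r)=\big\lceil C_0\,m\min\{r,\log(em)\}^3\big\rceil .$$

### 4.2 Characteristics of the learner

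**Pretraining.** The backbone is $P_S$ for a subspace $S$, initially $\{0\}$. Set $D=D(m,r)$ and $\zeta=d^{-D}/3$. Repeat the following at most $2r$ times.

1. Draw $d^D$ independent neurons $\operatorname{ReLU}(\langle w,x\rangle-b)$. Here $w=(u+\omega)/2$, with $u$ uniform in the unit ball of $S$ and $\omega$ uniform on the unit sphere of $S^\perp$. The bias has density $e^{-|b|}/2$. All three are independent.
2. On a fresh batch of $d^{5D+2}$ samples, compute for each neuron and label the empirical version $\hat v_y$ of
$$v_y(w,b)=\mathbb E\big[\mathbf 1\{Y=y\}\,\mathbf 1\{\langle w,x\rangle>b\}\,x\big].$$
This is the negative $w$-gradient of the correlation loss $-\mathbf 1\{Y=y\}\operatorname{ReLU}(\langle w,x\rangle-b)$.
3. If some $\hat v_y$ is farther than $2\zeta$ from $S+\mathbb Rw$, add one such pair $w,\hat v_y$ to $S$. Otherwise stop.

**Finetuning.** Freeze $S$. Take a linear head on the orthonormal Hermite polynomials of $P_Sx$ of degree at most $J$. From zero, make one unit gradient step on half the squared loss, using fresh target samples. Predict with the sign of the output.

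**Statistical queries.** An SQ learner (Kearns, 1998) submits functions $\phi(x,y)\in[-1,1]$ and receives $\mathbb E\phi(x,Y)$ up to an adversarial error $\tau$. This corresponds to a batch of about $\tau^{-2}$ samples. The model includes training any architecture on any loss with clipped, approximate gradients. It also includes the learner above (Appendix B).

## 5 Theoretical results and proof strategy

### 5.1 Main results

**Theorem 5.1 (Bounded cancellation).** *Let $A\subset\mathbb R^r$ be a union of at most $m$ convex sets with pairwise null intersections, and suppose $0<\gamma(A)\le1/2$. Then $A$ does not match $D(m,r)$ moments. Consequently, every level of merge size $m$ has generative leap exponent at most $D(m,r)$.*

A class of the cyclic hierarchy matches $m-1$ moments. So the theorem is tight up to a constant for bounded $r$, and up to $O(\log^3(em))$ in general.

**Theorem 5.2 (Every hierarchy, every level).** *Fix $k,r$ and $\varepsilon>0$. There are $J,n',d_0$, depending only on these, such that the following holds for $d\ge d_0$. For every convex hierarchy, level of merge size $m$ and target, pretraining uses $d^{O(D(m,r))}$ samples and arithmetic operations. It returns a backbone of dimension at most $4r$. After finetuning on $n'$ target samples, the expected test error is at most $\varepsilon$.*

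**Theorem 5.3 (One hierarchy, every level).** *Fix $\theta\in(0,1/4)$ and a level $g$ of the cyclic hierarchy, and put $m=k/g$. Consider an SQ learner that makes at most $\exp(d^{\theta/m})$ queries of tolerance $d^{-m/4+\theta}$ to data labeled at this level. For some $U$ and some valid oracle, its test error on the target is at least $1/2-o(1)$ with probability $1-o(1)$.*

*Remark.* Any two leaves of positive measure are separated by a hyperplane. Each target is thus almost surely a Boolean function of $\binom k2$ halfspaces, a class of VC dimension $O_k(d)$. Exhaustive search therefore needs only $O_{k,\varepsilon}(d)$ coarse labels. With leaf labels, linear programming finds the separators from $O_{k,\varepsilon}(d)$ samples.

### 5.2 Proof strategy: probing a class

Suppose $A$ matches many moments and has measure $p\le 1/2$. Call the second moment plus the Fisher information of a random vector its *energy*. A vector of low energy cannot lie in $A$ with probability $0.9$. We construct one that does.

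**Reduce the dimension.** Matching two moments forces every leaf in $A$ to be a cylinder over the span of the leaf means. Hence we may assume $r<m$.

**Avoid the thin leaves.** Every Gaussian of low energy gives $A$ mass close to $p$, in relative terms. A polynomial plank inequality yields such a Gaussian that is many standard deviations away from all the thin leaves.

**Select a leaf.** Some leaf $K$ receives mass at least about $p/m$. No other probe can raise its mass by much more than a factor $m$. So $K$ is not thin, because shifting toward a thin leaf would do exactly that.

**Zoom in.** Shrinking the probe cannot raise the mass by such a factor either. This implies that $K$ constrains the probe strongly in only $O(\log m)$ directions. Isoperimetry gives a Gaussian that lies mostly inside $K$ and fills the remaining directions. As $K$ is not thin, we can thicken this Gaussian at a total energy of $O(m\log^3 m)$.

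Theorem 5.2 follows because slices of convex sets are convex. Until the backbone determines the label, Theorem 5.1 applies on its slices and supplies a gradient of size $d^{-O(D)}$.

## 6 Discussion

*Q: Is coarse training always this hard?*

A: No. The law is a worst-case one, and many groupings have a small exponent. Fine labels guarantee a small exponent whatever the geometry.

*Q: Can labels be too fine?*

A: Our bound on the exponent never worsens under refinement. The constants, however, depend on $k$, $r$ and $\varepsilon$, and we obtain them by compactness. We say nothing about the regime with few samples per class, where Hong et al. (2024) observe a loss of accuracy.

*Q: What remains open?*

A: We do not know whether the factor $\log^3(em)$ can be removed for all $r$. Our learner trains in stages, and we do not analyze end-to-end SGD. The lower bound applies to SQ learners rather than to all algorithms.

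## 7 Conclusion

For convex hierarchies with Gaussian inputs, the worst-case exponent of efficient learning equals the number of leaves per label, up to polylogarithmic factors. The reason is geometric: $m$ convex classes can hide a feature from moments of degree about $m$, and not from those of much higher degree.

## References

- Bang (1951). A solution of the "plank problem". *Proc. AMS*.
- Barlow and Proschan (1965). *Mathematical Theory of Reliability*.
- Borell (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*
- Damian, Lee and Soltanolkotabi (2022). Neural networks can learn representations with gradient descent. *COLT*.
- Damian, Lee and Bruna (2025). The generative leap. arXiv:2506.05500.
- Daniely (2026). Deep networks learn deep hierarchical models. arXiv:2601.00455.
- De, Nadimpalli and Servedio (2022). Convex influences. *ITCS*.
- De, Nadimpalli and Servedio (2023). Testing convex truncation. arXiv:2305.03146.
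- Diakonikolas, Kane, Kontonis and Zarifis (2020). Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. *COLT*.
- Diakonikolas, Iakovidis, Kane and Zarifis (2025). Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.
- Diakonikolas, Kane, Ma, Ren and Tran (2026). Beyond multi-index models. arXiv:2611.05114.
- Dikin (1967). Iterative solution of problems of linear and quadratic programming. *Dokl. Akad. Nauk SSSR*.
- Feldman, Grigorescu, Reyzin, Vempala and Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. *JACM*.
- Gopalan, O'Donnell, Wu and Zuckerman (2010). Fooling functions of halfspaces under product distributions. *CCC*.
- Hong, Cui, Fuxman, Chan and Luo (2024). Why fine-grained labels in pretraining benefit generalization? *TMLR*; arXiv:2410.23129.
- Kadets (2005). Coverings by convex bodies and inscribed balls. *Proc. AMS*.
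- Kearns (1998). Efficient noise-tolerant learning from statistical queries. *JACM*.
- Klivans, O'Donnell and Servedio (2008). Learning geometric concepts via Gaussian surface area. *FOCS*.
- Ortega-Moreno (2021). An optimal plank theorem. *Proc. AMS*.
- Pirovano, Milanesio, Caselle, Fariselli and Osella (2025). The advantage of fine-grained training. arXiv:2509.05130.
- Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math.*
- Vempala (2010). Learning convex concepts from Gaussian distributions with PCA. *FOCS*.
- Xu, Jha, Singh and Wilder (2026). When is coarse supervision worth it? arXiv:2609.36704.
- Yudin (1995). Covering a sphere and extremal properties of orthogonal polynomials. *Discrete Math. Appl.*

# Appendix

## A Bounded Cancellation: Proof of Theorem 5.1

Let $A=\bigcup_iK_i$ match $D\ge2$ moments, with $p=\gamma(A)\in(0,1/2]$. After discarding null sets and taking closures, each $K_i$ is closed and has positive measure. Put $T=\log(em)\ge1$. We prove $D=O(mr^3)$ and $D=O(mT^3)$, with absolute constants. Standard facts are listed in Appendix D.

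### A.1 Reducing the dimension

**Lemma A.1.** *Let $K$ be closed and convex with $\gamma(K)>0$. Let $u$ be a unit vector with $\mathbb E[\langle u,x\rangle\mid K]=0$. Then $\mathbb E[\langle u,x\rangle^2\mid K]\le1$, and equality implies $K+\mathbb Ru=K$.*

*Proof.* Given $K$, the variable $\langle u,x\rangle$ has density $h\varphi$. Here $h(t)$ is the Gaussian measure of the slice of $K$ at height $t$, divided by $\gamma(K)$. By (F1), $h$ is log-concave. Also $h-1$ is orthogonal to $1$ and $t$ in $L^2(\gamma)$.

Suppose $h$ is not almost everywhere 1. Then $\{h\ge1\}$ is a nonempty interval other than $\mathbb R$. It is not a half-line with endpoint $a$, since $(t-a)(h-1)$ would then have one sign and a nonzero integral. So it has endpoints $a\le b$, and
$$\mathbb E[\langle u,x\rangle^2\mid K]-1=\int(t-a)(t-b)(h-1)\,d\gamma<0 .$$

If $h=1$ almost everywhere, almost every slice has measure $\gamma(K)$. Each such slice contains a point within a fixed distance of the line $\mathbb Ru$. Hence $u$ and $-u$ are recession directions of $K$. ∎

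**Lemma A.2.** *We may assume $1\le r\le m-1$, without increasing $r$.*

*Proof.* Let $\mu_i=\mathbb E[x\mid K_i]$. Since $\sum_i\gamma(K_i)\mu_i=0$, the span $V$ of the $\mu_i$ has dimension at most $m-1$. For a unit vector $u\perp V$,
$$1=\sum_i\frac{\gamma(K_i)}{p}\,\mathbb E[\langle u,x\rangle^2\mid K_i].$$
By Lemma A.1, every $K_i$ is invariant along $V^\perp$. Replace $\mathbb R^r$ by $V$ and $K_i$ by $K_i\cap V$. Finally, $V\ne\{0\}$ because $0<p<1$. ∎

In particular, $m=1$ is impossible. From now on $1\le r<m$.

### A.2 Energy and flat sets

For a random vector $X$ with density $\rho$ and $\sqrt\rho\in H^1(\mathbb R^r)$, define
$$\mathcal I(X)=4\int|\nabla\sqrt\rho|^2\,dx,\qquad \mathcal E(X)=\mathbb E|X|^2+\mathcal I(X).$$
The Fisher information $\mathcal I$ is additive over independent orthogonal components. It equals $\operatorname{tr}\Sigma^{-1}$ for $N(a,\Sigma)$.

**Lemma A.3.** *If $\mathbb P(X\in A)\ge0.9$, then $D\le18\,\mathcal E(X)$.*

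*Proof.* Let $\psi=\sqrt{\rho/\varphi}$. Then $\|\psi\|=1$ and
$$\|\nabla\psi\|^2=\int\big|\nabla\sqrt\rho+\tfrac x2\sqrt\rho\,\big|^2dx\le\mathcal E(X)/2 .$$
Let $q$ be the Hermite truncation of $\psi$ to degree $\lfloor D/2\rfloor$. By (F4), $\|\psi-q\|^2\le\mathcal E(X)/D$. Moment matching gives $\|q\mathbf 1_A\|^2=p\|q\|^2\le1/2$. Therefore
$$\sqrt{0.9}\le\|\psi\mathbf 1_A\|\le\sqrt{1/2}+\sqrt{\mathcal E(X)/D},$$
which gives the claim. ∎

**Lemma A.4 (Polynomial plank inequality).** *Let $\ell_1,\dots,\ell_s$ be affine functions with unit gradients, where $0\le s\le m$. Put $q=\prod_i\ell_i$. Then*
$$H=q^2\Big(10m-|x|^2-\sum_i\ell_i^{-2}\Big)$$
*is a polynomial of degree at most $2m+2$, and $\mathbb EH>0$.*

*Proof.* Each $q^2/\ell_i^2$ is a polynomial. Computing $\Delta\log|q|$ in two ways gives
$$q^2\sum_i\ell_i^{-2}=|\nabla q|^2-q\Delta q .$$
The adjoint of $\partial_j$ in $L^2(\gamma)$ is $\partial_j^*=x_j-\partial_j$, and $\|\partial_j^*q\|^2=\|\partial_jq\|^2+\|q\|^2$. By (F4) and $r<m$,
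$$\sum_j\|\partial_jq\|^2\le m\|q\|^2,\qquad\sum_j\|\partial_j^*q\|^2\le2m\|q\|^2 .$$
Thus $|\mathbb E\,q\Delta q|=|\sum_j\langle\partial_j^*q,\partial_jq\rangle|\le\sqrt2\,m\|q\|^2$. Since $x_j=\partial_j+\partial_j^*$, we also have $\mathbb E|x|^2q^2\le6m\|q\|^2$. The claim follows from $1+\sqrt2+6<10$. ∎

Note that $H\le0$ wherever $q=0$.

Put $w_0=1/\sqrt{40m}$. Call a set **flat** if it lies in a slab $\{|\ell|\le w_0\}$, where $\ell$ is affine with unit gradient.

**Lemma A.5 (Thickening).** *Let $K\subset R\mathbb B$ be compact, convex and not flat. Let $X_0$ be a Gaussian vector with covariance at most $I$ and $\mathbb P(X_0\in K)\ge0.9$. Suppose its support is an affine subspace of codimension $j$, within which it has Fisher information $\mathcal I_0$. A point is allowed, with $j=r$ and $\mathcal I_0=0$. Then some $X$ satisfies $\mathbb P(X\in K)\ge0.9$ and*
$$\mathcal E(X)\le R^2+r+4\mathcal I_0+160\pi^2mj^3 .$$

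*Proof.* We have $\mathbb EX_0\in K$, since otherwise a halfspace containing $K$ would have probability at most $1/2$. If $j=0$, take $X=X_0$.

Otherwise let $u_1,\dots,u_j$ be an orthonormal basis of the normal space of the support. Every width of $K$ exceeds $2w_0$, so $K-K\supset2w_0\mathbb B$. Hence $K$ contains a segment $c_t+[-w_0,w_0]u_t$ for each $t$.

Let $\xi_1,\dots,\xi_j$ be independent of each other and of $X_0$, with density $w_0^{-1}\cos^2(\pi\xi/2w_0)$ on $[-w_0,w_0]$. Each has Fisher information $\pi^2/w_0^2$. Set
$$X=\frac12X_0+\frac1{2j}\sum_{t=1}^j(c_t+\xi_tu_t).$$
By convexity, $X\in K$ whenever $X_0\in K$, and $\mathbb EX\in K$. The covariance of $X$ is at most $I$, so $\mathbb E|X|^2\le R^2+r$. By additivity, $\mathcal I(X)=4\mathcal I_0+j(2j)^2\pi^2/w_0^2$. ∎

**Proof that $D=O(mr^3)$.** Take $R^2=10m$. Suppose every $K_i\cap R\mathbb B$ is flat, and form $H$ from the corresponding slabs. Then $H\le0$ on each slab and outside $R\mathbb B$, hence on $A$. Since $\mathbb EH>0$, we get $D<2m+2$.

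Otherwise apply Lemma A.5 to a non-flat $K_i\cap R\mathbb B$, with $X_0$ a point of it. Lemma A.3 then gives $D=O(mr^3)$. ∎

### A.3 Probes and sections

**Lemma A.6 (Probes).** *There is an absolute constant $C$ with the following property. Let $G=N(a,\Sigma)$, with $0\prec\Sigma\preceq I/2$ and $|a|^2+\operatorname{tr}\Sigma^{-1}\le E_0$. If $D\ge CE_0\log E_0$, then $0.9p\le G(A)\le1.1p$.*

*Proof.* In an eigenbasis of $\Sigma$, write $dG/d\gamma=\prod_jh_j(x_j)$. Lemma D.1 with $\delta=1/(200r)$ gives polynomials $l_j\le h_j\le u_j$ with $\mathbb E(u_j-l_j)\le1/(20r)$. Both $r$ and the eigenvalues of $\Sigma^{-1}$ are at most $E_0$, so the degrees sum to $O(E_0\log E_0)$.

Since $0\le h_j\le u_j$, telescoping gives
$$\prod_ju_j-\sum_j(u_j-l_j)\prod_{i\ne j}u_i\ \le\ \frac{dG}{d\gamma}\ \le\ \prod_ju_j .$$
Also $1\le\mathbb Eu_j\le1+1/(20r)$. By independence, the right side has Gaussian mean at most $e^{1/20}<1.1$. The left side has mean at least $1-e^{1/20}/20>0.9$. Conditioning on $A$ preserves both means, and $\mathbb E[dG/d\gamma\mid A]=G(A)/p$. ∎

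The error here is relative to $p$. This is why the theorem holds for arbitrarily rare classes.

**Lemma A.7 (Sections).** *Let $L\subset\mathbb R^r$ be compact and convex with positive volume. Suppose $\gamma(\cdot\mid L)$ has mean zero and covariance $\Gamma$, with $\operatorname{tr}(I-\Gamma)\le T$. Then there are a subspace $F$ of codimension at most $2T$ and a vector $u_0\perp F$ such that*
$$\mathbb P\Big(\frac{u_0+\xi_F}{8T}\in L\Big)\ge0.9,$$
*where $\xi_F$ is standard Gaussian on $F$.*

*Proof.* By Lemma A.1, $\Gamma\preceq I$. Let $F$ be spanned by the eigenvectors with eigenvalue at least $1/2$. Its codimension is at most $2T$. Note that $0\in L$. If $F=\{0\}$, take $u_0=0$.

Otherwise let $h_L$ be the support function of $L$. Given $L$, the variable $h_L(u)-\langle u,x\rangle$ is nonnegative and log-concave, with mean $h_L(u)$. By (F3),
$$h_L(u)\ge(u^\top\Gamma u)^{1/2}\ge|P_Fu|/\sqrt2 .$$
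So $L\supset\mathbb B_F/\sqrt2$, where $\mathbb B_F=\mathbb B\cap F$. By convexity,
$$L+t\mathbb B_F\subset(1+\sqrt2\,t)L\qquad(t\ge0).\tag{1}$$

The set $\{(x,s):s>0,\ x\in sL\}$ is convex, so $s\mapsto\gamma(sL)$ is log-concave by (F1). Since $\gamma(sL)=s^r\int_L\varphi(sx)\,dx$, its logarithmic derivative at $s=1$ is $\operatorname{tr}(I-\Gamma)\le T$. With (1), this gives
$$\gamma(L+\mathbb B_F)\le e^{\sqrt2T}\gamma(L).\tag{2}$$

For $u\perp F$, write the Gaussian measure of the slice $L_u=\{f\in F:u+f\in L\}$ as $\Phi(-b_u)$. For slices of positive measure, (F2) gives
$$\gamma(L_u+\mathbb B_F)\ge\Phi(1-b_u)=\int_{b_u}^\infty e^{s-1/2}\varphi(s)\,ds\ge e^{b_u-1/2}\gamma(L_u).$$
If every $b_u$ were at least $\sqrt2T+1$, integrating over $u$ would contradict (2). So $b_{u_0}<\sqrt2T+1$ for some $u_0$.

By (F2) again, $\xi_F\in L_{u_0}+(\sqrt2T+3)\mathbb B_F$ with probability at least $\Phi(2)>0.9$. Now use (1) and $1+2T+3\sqrt2\le8T$. ∎

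### A.4 Proof that $D=O(mT^3)$

Set $E_0=1000mT$ and $R^2=360mT$. Call $N(a,\Sigma)$ a *probe* if $0\prec\Sigma\preceq I/2$ and $|a|^2+\operatorname{tr}\Sigma^{-1}\le E_0$. We may assume that Lemma A.6 applies, since otherwise $D=O(mT^2)$.

**Step 1: a probe that avoids the flat leaves.** For each $i$ such that $K_i\cap R\mathbb B$ is flat, fix a slab function $\ell_i$, with gradient $\nu_i$. By Lemma A.4 there is a point $a$ with $H(a)>0$. Thus
$$|a|^2+\sum_i\ell_i(a)^{-2}<10m,$$
and in particular $|\ell_i(a)|\ge2w_0$. Define $G=N(a,\Sigma)$ by
$$\Sigma^{-1}=2I+8T\sum_i\frac{\nu_i\nu_i^\top}{\ell_i(a)^2}.$$
Then $\operatorname{tr}\Sigma^{-1}\le82mT$, so $G$ is a probe. Moreover, $\nu_i^\top\Sigma\nu_i\le\ell_i(a)^2/(8T)$.

If $|x|\ge R$, then $|x|\ge6|a|$, and
$$\log\frac{dG}{d\gamma}(x)\le\tfrac12\operatorname{tr}\Sigma^{-1}-|x-a|^2+\tfrac12|x|^2\le41mT-\tfrac7{36}|x|^2\le-29 .$$
Hence $G(A\setminus R\mathbb B)\le0.1p$. So some $K=K_i\cap R\mathbb B$ has $G(K)\ge0.8p/m$. Since $e^T=em$, every probe $G'$ satisfies
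$$G'(K)\le1.1p<e^TG(K).\tag{3}$$

**Step 2: $K$ is not flat.** Suppose it is, with slab function $\ell$ and gradient $\nu$ from Step 1. Choose the sign so that $\ell(a)<0$, and put $\sigma^2=\nu^\top\Sigma\nu$. On $K$,
$$\xi(x):=\frac{\ell(x)-\ell(a)}{\sigma}\ge\frac{|\ell(a)|}{2\sigma}\ge\sqrt{2T}.$$
The Gaussian $G'=N(a+\sqrt{2T}\,\Sigma\nu/\sigma,\ \Sigma)$ is a probe, because $|\Sigma\nu|\le\sigma$. On $K$ we have $dG'/dG=\exp(\sqrt{2T}\,\xi-T)\ge e^T$. This contradicts (3).

**Step 3: zooming in.** For $\tau\in[0,1]$, let
$$M(\tau)=\max_{z\in\mathbb R^r}N(z,e^{-2\tau}\Sigma)(K).$$
The maximum exists because $K$ is compact and has positive volume. At a maximizer the gradient in $z$ vanishes, which says that $z$ is the mean of this Gaussian conditioned on $K$. So $z\in K$. The maximum can therefore be taken over $K$, and $M$ is continuous.

Each maximizing Gaussian is a probe, as $R^2+82e^2mT\le E_0$. By (3), $M(1)<e^TM(0)$. So $e^{-T\tau}M(\tau)$ attains its maximum on $[0,1]$ at some $\tau<1$. Fix this $\tau$ and a maximizer $z$, and set
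$$L=e^\tau\Sigma^{-1/2}(K-z).$$
Then $\gamma(\cdot\mid L)$ has mean zero. Let $\Gamma$ be its covariance.

On $[\tau,1]$, the function $s\mapsto\log N(z,e^{-2s}\Sigma)(K)-Ts$ is largest at $s=\tau$. Its derivative there is $r-\operatorname{tr}\Gamma-T$. Hence $\operatorname{tr}(I-\Gamma)\le T$.

**Step 4: a vector of low energy in $K$.** Take $F$ and $u_0$ from Lemma A.7. The Gaussian vector
$$X_0=z+e^{-\tau}\Sigma^{1/2}\,\frac{u_0+\xi_F}{8T}$$
lies in $K$ with probability at least $0.9$, and its covariance is at most $I$. Its support is a translate of $\Sigma^{1/2}F$, of codimension $j\le2T$.

The precision of $X_0$ is the restriction of the quadratic form $64T^2e^{2\tau}\Sigma^{-1}$ to $\Sigma^{1/2}F$. Restriction does not increase the trace, so $\mathcal I_0\le64e^2T^2\cdot82mT$. By Step 2, Lemma A.5 applies. It gives $X$ with $\mathbb P(X\in A)\ge0.9$ and $\mathcal E(X)=O(mT^3)$. Lemma A.3 yields $D=O(mT^3)$. ∎

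Taking $C_0$ larger than both absolute constants proves the first claim of Theorem 5.1.

### A.5 The leap exponent

Write $z=U^\top x$. The leap at a subspace $S\subset\mathbb R^r$ is the least degree at which, with positive probability, the moments of $P_{S^\perp}z$ given $(Y,P_Sz)$ are not Gaussian. The generative leap exponent is the largest leap along a chain of subspaces that do not yet determine $Y$ (Damian et al., 2025).

If $P_Sz$ does not determine $Y$, then on a set of slices $\{P_Sz=s\}$ of positive measure, two labels have positive probability. One of them has probability at most $1/2$. Within the slice it is a union of at most $m$ convex sets, whose intersections are null for almost every $s$. So the leap at $S$ is at most $D(m,r)$. ∎

## B Pretraining and Finetuning: Proof of Theorem 5.2

Write $f_y=\mathbf 1\{Y=y\}$ and $D=D(m,r)$. Define the *impurity* of a subspace by
$$\operatorname{Imp}(S)=\sum_y\mathbb E\operatorname{Var}(f_y\mid P_Sx).$$
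It is the probability that two inputs with the same projection onto $S$, and otherwise independent, have different labels. In this appendix, $c,C>0$ may depend on $k,r,\varepsilon$ and may change from line to line.

### B.1 Lemmas

**Lemma B.1.** *For convex $K\subset\mathbb R^n$, we have $\mathbb E|\mathbf 1_K(x+v)-\mathbf 1_K(x)|\le\sqrt n|v|$. The indicators of convex subsets of $\mathbb R^n$ form a compact subset of $L^2(\gamma)$.*

*Proof.* Shift one coordinate at a time. A line meets $K$ in an interval, so the $j$th shift costs at most $2|v_j|/\sqrt{2\pi}\le|v_j|$.

By this bound and the Kolmogorov–Riesz theorem on each ball, any sequence of such indicators has a subsequence $\mathbf 1_{K_i}$ that converges almost everywhere. Its limit is the indicator of the convex set $\liminf K_i$. ∎

**Lemma B.2 (A useful gradient exists).** *Let $d$ be large, $\dim S\le4r$ and $\operatorname{Imp}(S)\ge\varepsilon$. With probability at least $d^{-D/2}$, a random neuron has $\operatorname{dist}(v_y(w,b),S+\mathbb Rw)>3\zeta$ for some $y$.*

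*Proof.* Choose an $r$-dimensional subspace $W\perp S$ such that $S\oplus W$ contains the columns of $U$. Put $F_y(w)=\mathbb Ef_y(x+w)$. This function is analytic and depends only on $P_{S\oplus W}w$. Its derivatives are $\partial^\alpha F_y(w)=\mathbb E[f_y(x+w)\mathrm{He}_\alpha(x)]$, which are bounded by $\sqrt{\alpha!}$.

*A uniform low-degree signal.* With $u$ uniform in the unit ball of $S$, let
$$\Psi=\mathbb E_u\sum_y\sum_{1\le|\alpha|\le D}|\partial_W^\alpha F_y(u/2)| .$$
Suppose $\Psi=0$. For $s\in S$, put $a_{y,\alpha}(s)=\mathbb E[f_y(s+P_Wx)\mathrm{He}_\alpha(P_Wx)]$. The Gaussian convolution of $a_{y,\alpha}$ vanishes near the origin. Its derivatives there are the Hermite coefficients of $a_{y,\alpha}$, so $a_{y,\alpha}=0$ almost everywhere.

Thus, on almost every slice $s+W$, every label of positive probability matches $D$ moments. By Theorem 5.1, only one label has positive probability on such a slice. So $\Psi=0$ implies $\operatorname{Imp}(S)=0$.

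This implication holds for every partition of $S\oplus W$ into $k$ convex sets, up to null sets. These partitions form a compact family by Lemma B.1, and both $\Psi$ and $\operatorname{Imp}$ are continuous on it. There are finitely many choices of $\dim S$ and $\lambda$. Hence $\operatorname{Imp}(S)\ge\varepsilon$ implies $\Psi\ge c$.

*The signal at a random weight.* Write $P_Ww=\xi/\sqrt d$. For large $d$, the density of $\xi$ is at least $c$ on the unit ball of $W$, since it converges uniformly there to that of $N(0,I/4)$. Expand in $\xi$ to degree $D-1$. Taylor's theorem and the equivalence of norms on polynomials of that degree give
$$\int_{|\xi|\le1}\big|\nabla_WF_y(u/2+\xi/\sqrt d)\big|\,d\xi\ \ge\ c\,d^{-(D-1)/2}\sum_{1\le|\alpha|\le D}|\partial^\alpha_WF_y(u/2)|-Cd^{-D/2}.$$
When $|\xi|\le1$, we have $|P_W\omega|\le2/\sqrt d\le1/2$. Every $v\in W$ is then at distance at least $|v|/2$ from $S+\mathbb R\omega=S+\mathbb Rw$. Therefore, for large $d$,
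$$\mathbb E_w\sum_y\operatorname{dist}(\nabla F_y(w),S+\mathbb Rw)\ge c\,d^{-(D-1)/2}.\tag{4}$$

*Passing to the ReLU gradient.* By Fubini's theorem and a Gaussian shift,
$$\int e^bv_y(w,b)\,db=\mathbb E[f_y(x)e^{\langle w,x\rangle}x]=e^{|w|^2/2}\big(\nabla F_y(w)+F_y(w)w\big).$$
Let $\Delta_y=\operatorname{dist}(v_y(w,b),S+\mathbb Rw)$ and $b_+=\max(b,0)$. By Cauchy–Schwarz and $|w|\le1$, we have $\Delta_y\le e^{-b_+^2/4}$. Since $b-b_+^2/8\le8-|b|$,
$$\operatorname{dist}(\nabla F_y(w),S+\mathbb Rw)\le\int e^{b-b_+^2/8}\sqrt{\Delta_y}\,db\le2e^8\,\mathbb E_b\sqrt{\Delta_y}.$$
By (4), the variable $\max_y\sqrt{\Delta_y}\in[0,1]$ has mean at least $cd^{-(D-1)/2}$. For large $d$ this is at least $2d^{-D/2}$. So the variable exceeds $d^{-D/2}=\sqrt{3\zeta}$ with probability at least $d^{-D/2}$. ∎

**Lemma B.3 (Few rounds).** *Put $\eta=\zeta^2/(4m^2r)$. If every estimate satisfies $|\hat v_y-v_y|\le\eta$, then $S$ is enlarged fewer than $2r$ times.*

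*Proof.* For $h\perp w$,
$$\langle h,v_y\rangle=\frac{d}{ds}\Big|_{s=0}\mathbb E\big[f_y(x+sh)\mathbf 1\{\langle w,x\rangle>b\}\big].$$
By Lemma B.1, this is at most $m\sqrt r\,|U^\top h|$ in absolute value. So it is a linear functional of $U^\top h$, represented by some $z\in\mathbb R^r$ with $|z|\le m\sqrt r$. Equivalently, $v_y\in Uz+\mathbb Rw$.

Let $Q(S)=U^\top P_{S^\perp}U+\eta^2I$. When $S$ is enlarged to $S'$ using $w$ and $\hat v_y$, we have $Q(S')\preceq Q(S)$ and
$$z^\top Q(S)z\ge(2\zeta-\eta)^2\ge\zeta^2,\qquad z^\top Q(S')z\le\eta^2+\eta^2m^2r\le\zeta^2\eta/2 .$$
The eigenvalues of $Q(S)^{-1/2}Q(S')Q(S)^{-1/2}$ are thus at most 1, and the smallest is at most $\eta/2$. Hence $\det Q(S')\le(\eta/2)\det Q(S)$.

The determinant starts below $2^r$ and is always at least $\eta^{2r}$. This rules out $2r$ enlargements. ∎

### B.2 Model error after training

For one neuron and a batch of size $n$, we have $\sum_y\mathbb E|\hat v_y-v_y|^2\le d/n$. By Markov's inequality, some estimate errs by more than $\eta$ with probability at most $2rd^{D+1}/(n\eta^2)=O(1/d)$.

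Consider a round with $\operatorname{Imp}(S)\ge\varepsilon$. By Lemma B.2, the probability that no neuron has distance above $3\zeta$ is at most $\exp(-d^{D/2})$. Outside these failure events, the algorithm does not stop in such a round. By Lemma B.3 it does stop within $2r$ rounds. So $\operatorname{Imp}(S)<\varepsilon$ at the end, with probability $1-o(1)$.

Let $t(x)\in\{\pm1\}$ be the target. Since it is a function of $Y$, we have $\mathbb E\operatorname{Var}(t\mid P_Sx)\le2\operatorname{Imp}(S)$. By the compactness in Lemma B.1, there is $J=J(k,r,\varepsilon)$ such that every target has Hermite weight at most $\varepsilon$ above degree $J$. Conditioning on $P_Sx$ does not increase this weight.

The finetuning step sets each of at most $(J+1)^{4r}$ coefficients to an unbiased estimate with variance at most $1/n'$. Given $S$, the expected test error of the resulting head $\hat t$ is at most
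$$\mathbb E(t-\hat t)^2\le2\operatorname{Imp}(S)+\varepsilon+(J+1)^{4r}/n'.$$
Take $n'\ge(J+1)^{4r}/\varepsilon$. For large $d$, the overall expected error is at most $5\varepsilon$. Rescaling $\varepsilon$ proves the theorem. ∎

*Remark.* To implement pretraining by statistical queries, clip each coordinate of $x$ at $2\sqrt d/\eta$, rescale, and use tolerance $\eta^2/(4d)$. Each $\hat v_y$ then has error at most $\eta$. The head is handled in the same way. So $d^{O(D)}$ queries of tolerance $d^{-O(D)}$ suffice.

## C The Cyclic Hierarchy: Proof of Theorem 5.3

**Vanishing moments.** As a function on the hidden plane, $f_y-1/g$ has mean zero on each centered circle and is invariant under rotation by $2\pi/m$. On such a circle, a polynomial of degree below $m$ is a trigonometric polynomial of degree below $m$. So $f_y-1/g$ has no Hermite component of degree below $m$.

**Nearly orthogonal instances.** Put $\beta=\theta/m$. For independent uniform frames $U,V$, concentration on the sphere gives
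$$\mathbb P\big(\|U^\top V\|_{\rm op}>d^{\beta-1/2}\big)\le8e^{-d^{2\beta}/8}.$$
For large $d$, there is therefore a family of $\lfloor e^{d^{2\beta}/20}\rfloor$ frames with all pairwise norms at most $d^{\beta-1/2}$.

Let $\mathbb P_0$ be the law in which $x\sim\gamma$ and the label is uniform and independent of $x$. The law with frame $U$ has density $L_U(x,y)=g f_y(U^\top x)$ relative to $\mathbb P_0$. In the singular bases of $U^\top V$, orthonormal Hermite polynomials of $U^\top x$ and $V^\top x$ with different indices are orthogonal. Those with the same index $\alpha$ have correlation at most $\|U^\top V\|_{\rm op}^{|\alpha|}$. With $\rho=d^{\theta-m/2}$, it follows that
$$\mathbb E_0(L_U-1)^2\le g,\qquad|\mathbb E_0(L_U-1)(L_V-1)|\le g\rho\quad(U\ne V).$$

**Each query excludes few frames.** The tolerance $\tau$ satisfies $\tau^2=d^\theta\rho\ge2g\rho$ for large $d$. Suppose $|\mathbb E_U\phi-\mathbb E_0\phi|>\tau$ for $s$ frames. With suitable signs, Cauchy–Schwarz gives
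$$s^2\tau^2\le\mathbb E_0\Big(\sum_U\pm(L_U-1)\Big)^2\le gs+g\rho s^2 .$$
Hence $s\le2g/\tau^2\le1/\rho$.

Let the oracle answer $\mathbb E_0\phi$ whenever this is valid. Fix the learner's randomness, and let $h$ be its $\pm1$-valued output when all answers are of this form. Add the query $h(x)(-1)^y$, which has mean zero under $\mathbb P_0$.

For all but $(\exp(d^\beta)+1)/\rho$ frames, every one of these answers is valid. For such a frame the learner outputs $h$, and $h$ has error at least $(1-\tau)/2$. The exceptions form an $o(1)$ fraction of the family. Averaging over the learner's randomness proves the theorem. ∎

*Remark.* For $g\ge2$, we have $\mathbb E[f_y(z)(z_1+iz_2)^m]\ne0$. The degree-$m$ components span the hidden plane: a nonzero homogeneous harmonic polynomial of degree $m\ge2$ depends on both directions, and for $m=1$ the class means span it. So the generative leap exponent is exactly $m$. The rate $d^{\max(1,m/2)}$ of Damian et al. (2025) gives the table in Section 1.

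## D Probability Lemmas

We use four standard facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** If $\gamma(E)=\Phi(s)$, then $\gamma(E+t\mathbb B)\ge\Phi(s+t)$ for $t\ge0$ (Borell, 1975).
- **(F3)** A nonnegative random variable with a log-concave density has variance at most its squared mean (Barlow and Proschan, 1965).
- **(F4)** If $\psi_j$ is the degree-$j$ Hermite component of $\psi$, then $\|\nabla\psi\|^2=\sum_jj\|\psi_j\|^2$.

**Lemma D.1 (Sandwiching).** *Let $a\in\mathbb R$, $0<\sigma^2\le1/2$ and $0<\delta\le1/2$. Let $h=dN(a,\sigma^2)/d\gamma$. There are polynomials $l\le h\le u$ on $\mathbb R$ with $\mathbb E(u-l)\le10\delta$ and degree $O\big(a^2+\sigma^{-2}\log\frac2{\sigma\delta}\big)$.*

*Proof.* Put $\kappa^2=\sigma^{-2}-1$, $\Lambda^2=2\log\frac2{\sigma\delta}$ and $Z=|a|+\Lambda/\sigma$. Then $Z\ge1$ and $e^{-Z^2}\le(\sigma\delta/2)^4$. For $\xi\sim N(0,1)$,
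$$h(x)=\sigma^{-1}e^{ax-a^2/2}\,\mathbb E_\xi\cos(\kappa\xi(x-a)).$$
Define
$$h_\pm(x)=e^{ax-a^2/2}\Big(\sigma^{-1}\mathbb E_\xi\big[\cos(\kappa\xi(x-a))\mathbf 1\{|\xi|\le\Lambda\}\big]\pm\delta\Big).$$
Since $\mathbb P(|\xi|>\Lambda)\le\sigma\delta$, we have $h_-\le h\le h_+$. Also $\mathbb E(h_+-h_-)=2\delta$.

*Inside a window.* Each $h_\pm$ has the form $\int e^{zx}\,d\mu(z)$ for a complex measure $\mu$ on $\{|z|\le Z\}$, of total variation at most $\sigma^{-1}+\delta\le e^{Z^2}$. Let $P_\pm$ be its Taylor polynomial at zero of degree below $N=\lceil100e^2Z^2\rceil$. Then $|P_\pm(x)|\le e^{Z^2+Z|x|}$ everywhere. For $|x|\le100Z$,
$$|h_\pm-P_\pm|\le e^{101Z^2}(100eZ^2/N)^N\le e^{-Z^2}\le\delta .$$

*Outside the window.* For $|x|\ge100Z$, we have $0\le h\le\sigma^{-1}e^{-(x-a)^2+x^2/2}\le1$. Let $M=\lceil Z^2\rceil$ and set
$$V=(2+P_+^2+P_-^2)\Big(\frac x{100Z}\Big)^{2M},\qquad u=P_++\delta+V,\qquad l=P_--\delta-V .$$
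Inside the window, $l\le h_-\le h\le h_+\le u$. Outside it, $l\le0\le h\le1\le u$. Both polynomials have degree $O(Z^2)$.

*The gap.* We have $P_+-P_-\le h_+-h_-+2\delta$ inside the window, and $P_+-P_-\le V$ outside it. So $u-l\le h_+-h_-+4\delta+3V$ everywhere.

Use Cauchy–Schwarz with $\mathbb Ee^{4Z|x|}\le2e^{8Z^2}$ and $\mathbb Ex^{4M}\le(4M)^{2M}$. Since $M\le 2Z^2$ and $8\cdot10^{-4}<e^{-7}$,
$$\mathbb EV\le6e^{6Z^2}\Big(\frac{4M}{10^4Z^2}\Big)^M\le6e^{-Z^2}\le\delta .$$
Therefore $\mathbb E(u-l)\le9\delta$. ∎
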